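\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{A Direct Proof of the Parametric Rate\\ for Meta Learning of Classification Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Henze--Penrose (HP) divergence between two populations bounds their Bayes classification error. Noshad Iranzad and Hero stated that a weighted nearest neighbor (WNN) estimator of this divergence has mean squared error (MSE) $O(1/N)$ in every dimension. We give an elementary, self-contained proof, based on Taylor's formula in one variable and two second moment computations for a Poisson process. We use a mild condition on the support, satisfied by convex bodies, Lipschitz domains and their finite unions. The original statement has no such condition, and we show that it is false without one. For arbitrary compact supports we prove the same rate multiplied by the mean squared degree of the neighbor graph.
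\end{abstract}

\section{Introduction}

The HP divergence gives upper and lower bounds on the Bayes error of a two-class problem \cite{berisha}. It can be estimated without fitting a classifier or a density: one builds a graph on the pooled sample and counts the \emph{dichotomous} edges, whose endpoints come from different classes. Minimal spanning trees \cite{FR,HP} and nearest neighbor graphs \cite{henze} both lead to consistent estimators. The rate bound obtained for the spanning tree in \cite{sekeh} deteriorates with the dimension.

Noshad Iranzad and Hero \cite{NH} join each point to exactly its $k$th nearest neighbor, and combine the counts for several $k$ of order $\sqrt N$. Their main theorem \cite[Theorem 2.3]{NH} asserts an MSE of $O(1/N)$. Its proof imports a bias expansion from \cite{noshad}, whose analysis uses the neighbor distance expansions of \cite{SRH}. It then applies the Efron--Stein inequality and an ensemble theorem \cite{moon}. The variance step assumes that resampling one observation from each class changes the count by at most two. This is incorrect: $k$ tightly clustered points can share their $k$th neighbor, and moving it affects all $k$ edges. The valid bound $O(k)$ on the change gives variance $O(k^2/N)$, which says nothing when $k\asymp\sqrt N$. We know of no other proof of the theorem.

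This paper proves the theorem directly, with none of those ingredients. There are three observations.
\begin{enumerate}
\item Balls that pass through a fixed point, with centers on a ray from that point, are nested. This bounds the mean squared degree by the second moment of a sum of two exponential variables.
\item An average over a sphere is a smooth function of the $d$th root of the enclosed mass. Taylor's formula then shows that the weights cancel the bias.
\item Given the number of points common to two neighbor balls, the covariance integral of the two edges splits into a product of two small factors.
\end{enumerate}
Only the first needs a condition on the support. That condition is our one addition to the hypotheses of \cite{NH}, and a counterexample in every dimension shows that it cannot simply be removed.

Several of the tools are borrowed. Cancelling bias by weights is the idea of \cite{moon,NH}. Expansion in the mass of the neighbor ball, and the study of two overlapping balls through the counts in their three parts, appear in \cite{BSY}. Spherical averages and conditions on the support are used for matching estimators in \cite{VTY}. Our degree bound is a $k$th neighbor analogue of moment bounds for Voronoi cells \cite{DGLW}. Poisson sampling with conditioning on the locations is used in \cite{HP} and, for growing $k$, in \cite{kanekar}. The latter is the closest variance result we know. It concerns Poisson samples and the graph of all $k$ nearest neighbors, whose degrees are bounded by a constant times their average. The graph studied here has no such bound. Our passage to fixed sample sizes is a classical device for empirical processes; see \cite{GMZ}.

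\section{Main Results}

Fix $p\in(0,1)$ and $q=1-p$. For densities $f_X,f_Y$ on $\R^d$, the HP divergence is
\[
D_p=1-\int\frac{f_X(x)f_Y(x)}{pf_X(x)+qf_Y(x)}\,dx .
\]
We observe independent i.i.d.\ samples $X$ and $Y$ from $f_X$ and $f_Y$, of sizes $N$ and $M=\lfloor Nq/p\rfloor$, and put $Z=X\cup Y$. In the \emph{Poisson model} the sizes are instead independent Poisson variables with means $N$ and $Nq/p$.

\medskip\noindent\textbf{Assumptions:}
\begin{itemize}
\item[(A1)] The densities vanish outside a compact set $\cX$, and $0<C_L\le f_X,f_Y\le C_U$ on $\cX$.
\item[(A2)] Each density agrees on $\cX$ with a function in $C^d(\R^d)$ whose partial derivatives of orders $1,\dots,d$ vanish on $\partial\cX$.
\item[(A3)] If $d\ge2$, there are $c_0,r_0>0$ such that every sphere with center in $\cX$ and radius at most $r_0$ has at least the fraction $c_0$ of its area in $\cX$. If $d=1$, then $\cX$ is a finite union of intervals.
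\end{itemize}
The hypotheses of \cite{NH} imply (A1) and (A2), with smoothness on a closed set understood, as usual, by restriction from $\R^d$. We do not need H\"older continuity of the highest derivatives. Condition (A3) holds whenever every point of $\cX$ is the vertex of a cone of fixed size and aperture inside $\cX$. This covers convex bodies, closures of bounded Lipschitz domains, and finite unions of these.

\subsection{$k$-NN Graph}

\begin{definition}
The directed graph $G_k$ has one edge $(x,u)$ from each $x\in Z$ to its $k$th nearest neighbor $u$ in $Z\setminus\{x\}$, and has no edges if $|Z|\le k$. Ties have probability zero and are ignored. Let $\cE_k$ be the set of dichotomous edges, and $\deg_k(z)$ the number of edges of $G_k$ entering or leaving $z$.
\end{definition}

Fix a finite set $\cL$ of positive numbers and put $K(l)=\lfloor l\sqrt N\rfloor$. With expectations taken in the Poisson model, define
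\[
\Delta_N=1+\max_{l\in\cL}\frac1N\,\E\sum_{z\in Z}\deg_{K(l)}(z)^2 .
\]

\begin{theorem}\label{degree}
Under (A1) and (A3), $\Delta_N=O(1)$.
\end{theorem}

\subsection{WNN Estimator}

\begin{definition}
Fix real weights $W(l)$ with
\begin{equation}\label{weights}
\sum_{l\in\cL}W(l)=1,\qquad \sum_{l\in\cL}W(l)\,l^{i/d}=0\quad(1\le i<d).
\end{equation}
The WNN estimator is
\[
\widehat D_p^W=1-\frac{N+M}{2NM}\sum_{l\in\cL}W(l)\,|\cE_{K(l)}| .
\]
\end{definition}

\begin{remark}
In \cite{NH}, $W$ is the vector of least norm that satisfies \eqref{weights} and the further constraint $i=d$. It exists when $|\cL|\ge d+1$. Our results hold for every solution of \eqref{weights}.
\end{remark}

\begin{theorem}\label{main}
Under (A1) and (A2), $\E(\widehat D_p^W-D_p)^2=O(\Delta_N/N)$. Consequently, under (A1)--(A3),
\[
\E(\widehat D_p^W-D_p)^2=O(1/N).
\]
\end{theorem}

The last result explains why a condition on the support is present. It plays no part in the proof of Theorem \ref{main}.

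\begin{theorem}\label{counter}
For every $d\ge1$, every $p\ne1/2$ and all weights satisfying \eqref{weights}, there is a compact set $\cX$, equal to the closure of its interior, with the following property. If $f_X=f_Y$ is uniform on $\cX$, so that the hypotheses of \cite{NH} hold, then
\[
\limsup_{N\to\infty}N\,\V[\widehat D_p^W]=\infty .
\]
\end{theorem}

\section{Conclusion}

The WNN estimator attains the parametric rate whenever its graphs have bounded mean squared degree. This is so on all supports satisfying a cone condition. Smoothness of the densities alone does not suffice, since an irregular support can direct many edges to a few points.

\section{Proofs}

Let $N$ be large, $n=N/p$, and $k=K(l)$ for some $l\in\cL$, so that $k\asymp\sqrt n$. Implied constants do not depend on $N$ or on the points involved. We write $B(x,r)$ for the open ball and $\Sph$ for the unit sphere. Put
\[
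g=pf_X+qf_Y,\qquad \lambda(dx)=n\,g(x)\,dx .
\]
In the Poisson model, $Z$ is a Poisson process with intensity $\lambda$. We use three standard facts.

\medskip\noindent\emph{Mecke's formula} \cite[Theorem 4.4]{LP}. In the Poisson model, for bounded measurable $F$,
\[
\E\sum_{\substack{z_1,\dots,z_j\in Z\\ \text{distinct}}}F(z_1,\dots,z_j;Z)
=\int\E F\bigl(z_1,\dots,z_j;Z\cup\{z_1,\dots,z_j\}\bigr)\,\lambda(dz_1)\cdots\lambda(dz_j).
\]

\noindent\emph{Poisson probabilities.} Let $P_a(j)=e^{-a}a^j/j!$, with $P_a(j)=0$ for $j<0$. For all $a>0$ and all integers $j$,
\begin{equation}\label{pmf}
P_a(j)\lesssim a^{-1/2},\qquad |P_a(j)-P_a(j-1)|\lesssim a^{-1}.
\end{equation}
Both bounds follow by Fourier inversion, since the characteristic function has modulus at most $e^{-2as^2/\pi^2}$ for $|s|\le\pi$.

\medskip\noindent\emph{Packing.} For any sample in $\cX$,
\begin{equation}\label{pack}
\sum_{(x,u)\in G_k}|x-u|^d\lesssim k .
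\end{equation}
Indeed, if several of the balls $B(x,|x-u|/2)$ share a point, then the largest, when doubled, contains all their centers. So these balls cover no point more than $k$ times, and they lie in a fixed bounded set. In particular, only $O(k)$ edges are longer than any given positive constant.

\begin{proof}[\textbf{Proof of Theorem \ref{degree}}]
Write $x=u+s\theta$ with $s>0$ and $\theta\in\Sph$. For fixed $u$ and $\theta$, the balls $B_s=B(u+s\theta,s)$ increase with $s$. They are swept out by the map $(s,\omega)\mapsto u+s(\theta+\omega)$, $\omega\in\Sph$, whose Jacobian is $s^{d-1}(1+\theta\cdot\omega)$. Hence
\begin{equation}\label{speed}
d\lambda(B_s)=n\,\sigma(x,u)\,s^{d-1}ds,\qquad
\sigma(x,u)=\int_{\Sph}(1+\theta\cdot\omega)\,g(x+s\omega)\,d\omega .
\end{equation}

There is a constant $c>0$ such that all but $O(k)$ edges have $\sigma\ge c$. For $d\ge2$ this holds whenever $s\le r_0$, because (A3) gives $g(x+s\omega)\ge C_L$ on a fixed fraction of the directions outside a small cap around $-\theta$. Only $O(k)$ edges are longer. For $d=1$ we have $\sigma=2g(2x-u)\ge2C_L$ unless $B_s$ contains one of the finitely many endpoints of $\cX$. In that case $x$ is among the $k$ sample points closest to that endpoint on one of its sides.

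Let $R(u)$ count the edges into $u$ with $\sigma\ge c$. Since $\sum_uR(u)\le|Z|$,
\[
\sum_{u\in Z}\deg_k(u)^2\lesssim|Z|+k^2+\sum_{u\in Z}R(u)(R(u)-1).
\]
If $(x,u)$ and $(y,u)$ are two such edges for the sample $Z\cup\{x,y,u\}$, then $x$ and $y$ both lie in
\[
V_u=\bigl\{x:\ \sigma(x,u)\ge c,\ \ |Z\cap B(x,|x-u|)|\in\{k-2,k-1\}\bigr\}.
\]
Mecke's formula therefore gives $\E\sum_uR(u)(R(u)-1)\le\int\E[\lambda(V_u)^2]\,\lambda(du)$. By polar coordinates around $u$ and \eqref{speed},
\[
\lambda(V_u)\le\frac{C_U}{c}\int_{\Sph}H_\theta\,d\theta,\qquad
H_\theta=\int_0^\infty\mathbf 1\bigl\{|Z\cap B_s|\in\{k-2,k-1\}\bigr\}\,d\lambda(B_s).
\]
With $\lambda(B_s)$ as time, $|Z\cap B_s|$ is a unit rate Poisson process on a bounded interval, and $H_\theta$ is the time it spends in two states. Thus $H_\theta$ is dominated by a sum of two independent standard exponential variables, and $\E H_\theta^2\le6$. By Cauchy--Schwarz, $\E[\lambda(V_u)^2]\lesssim1$. Hence $\E\sum_u\deg_k(u)^2\lesssim n$.
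\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
On $\cX$ define
\[
\eta=pf_X/g,\qquad h(x,u)=\eta(x)(1-\eta(u))+\eta(u)(1-\eta(x)).
\]
Then $\int h(x,x)\,\lambda(dx)=2npq(1-D_p)$. Also $\frac{N+M}{2NM}=\frac1{2npq}+O(n^{-2})$.

\medskip\noindent\emph{Step 1: Reduction to the Poisson model.}
Fix $\delta>0$ so that balls of radius $2\delta$ have probability at most $1/2$ under both densities. Partition $\cX$ into finitely many Borel sets of diameter at most $\delta$. Let $A$ be one of them, and let $S_l$ count the edges of $\cE_{K(l)}$ that start in $A$. It suffices to prove
\begin{equation}\label{goal}
\E\Bigl(\sum_lW(l)S_l-\int_Ah(x,x)\,\lambda(dx)\Bigr)^2\lesssim n\Delta_N .
\end{equation}
By \eqref{pack}, ignoring the edges longer than $\delta$ changes $S_l$ by $O(\sqrt n)$ in either model. What remains depends only on the two samples inside a ball $A'$ of radius $2\delta$.

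The fixed size model is the Poisson model conditioned on $(|X|,|Y|)=(N,M)$. This event has probability $\asymp1/n$ by Stirling's formula. Given the samples in $A'$, it has probability $O(1/n)$ by \eqref{pmf}, because the two counts outside $A'$ are independent with means of order $n$. By Bayes' rule, conditioning increases the expectation of a nonnegative function of the samples in $A'$ by at most a constant factor. So it is enough to prove \eqref{goal} in the Poisson model, where we work from now on.

\medskip\noindent\emph{Step 2: The weights cancel the bias.}
Let $\rho=C_0n^{-1/(2d)}$, and call $x$ \emph{interior} if $B(x,\rho)\subset\cX$. Choose the constant $C_0$ so that such a ball has $\lambda$-mass above $2K(l)$ for every $l$. Note that $n\rho^d\asymp k$ and $\rho^d\asymp1/k$.

For interior $x$, index the spheres around $x$ of radius $r<\rho$ by the mass $t=\lambda(B(x,r))$. Then $\lambda(du)=\nu_{x,t}(du)\,dt$, where $\nu_{x,t}$ is the probability measure on the sphere with density proportional to $g$. Put $m(x,t)=\int h(x,u)\,\nu_{x,t}(du)$. Explicitly,
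\[
m(x,t)=\frac{\int_{\Sph}h(x,x+r\omega)\,g(x+r\omega)\,d\omega}{\int_{\Sph}g(x+r\omega)\,d\omega},
\qquad
(t/n)^{1/d}=r\Bigl(\int_{B(0,1)}g(x+rz)\,dz\Bigr)^{1/d}.
\]
Both functions of $r$ have $d$ bounded derivatives, and the derivative of the second is bounded below by a positive constant for large $n$. So $m(x,t)$ is a function of $(t/n)^{1/d}$ with $d$ bounded derivatives, uniformly in $x$. Taylor's formula gives bounded coefficients $c_i(x)$, independent of $l$, such that
\begin{equation}\label{taylor}
m(x,t)=h(x,x)+\sum_{i=1}^{d-1}c_i(x)(t/n)^{i/d}+O(t/n).
\end{equation}

The values of $t$ at the points of $Z$ form a unit rate Poisson process. Its value at the $k$th neighbor of $x$ therefore has the Gamma density $P_t(k-1)$. Let $T$ have this density on $(0,\infty)$, and put
\[
I=[\,k-\sqrt k\log n,\ k+\sqrt k\log n\,].
\]
Chernoff's bound gives $\Pr(T\notin I)\le2e^{-(\log n)^2/4}$, which is smaller than every power of $1/n$. Define
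\[
\mu_l(x)=\E[m(x,T)\mid T\in I]\quad\text{for interior }x,\qquad \mu_l(x)=h(x,x)\quad\text{otherwise.}
\]
For $0<\alpha<1$, Jensen's inequality gives
\[
(k-1)^\alpha=(\E T^{-1})^{-\alpha}\le\E T^\alpha\le(\E T)^\alpha=k^\alpha .
\]
Hence $\E[(T/n)^{\alpha}\mid T\in I]=(l\sqrt N/n)^{\alpha}+O(n^{-1/2})$, and \eqref{taylor} and \eqref{weights} yield
\[
\sum_lW(l)\mu_l(x)=h(x,x)+O(n^{-1/2})\qquad(x\in\cX).
\]
The sum of this bounded function over $x\in Z\cap A$ has mean $\int_Ah(x,x)\,\lambda(dx)+O(\sqrt n)$ and variance $O(n)$. Thus \eqref{goal} follows once we show, for each $l$, that
\begin{equation}\label{goal2}
\E\Bigl(S_l-\sum_{x\in Z\cap A}\mu_l(x)\Bigr)^2\lesssim n\Delta_N .
\end{equation}

\medskip\noindent\emph{Step 3: Labels and boundary.}
Given $Z$, the points belong to $X$ independently, with probabilities $\eta(x)$. An edge $(x,u)$ is then dichotomous with probability $h(x,u)$, and these events are independent for two edges with no common vertex. At most $\sum_z\deg_k(z)^2$ ordered pairs of edges share a vertex, so $\E\,\V[S_l\mid Z]\lesssim n\Delta_N$. We may therefore replace $S_l$ by $\E[S_l\mid Z]$. The difference in \eqref{goal2} becomes
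\[
\sum_{(x,u)\in G_k,\ x\in A}\psi(x,u),\qquad \psi(x,u)=h(x,u)-\mu_l(x)\in[-1,1],
\]
apart from an error of at most $k$ when $|Z|\le k$.

If $x$ is not interior, some $z\in\partial\cX$ lies within $\rho$ of $x$. By (A2) and Taylor's formula at $z$,
\[
|\psi(x,u)|\le|\eta(u)-\eta(z)|+|\eta(x)-\eta(z)|\lesssim\rho^d+|x-u|^d .
\]
By \eqref{pack}, these edges contribute $O(\rho^d|Z|+k)$, which has second moment $O(n)$.

Call $(x,u)$ \emph{regular} if $x\in A$ is interior and $\lambda(B(x,|x-u|))\in I$. By Mecke's formula, the probability that some edge from an interior point of $A$ is not regular is at most $n\Pr(T\notin I)$. Such edges contribute at most $|Z|$, so by Cauchy--Schwarz their contribution has second moment $o(1)$. It remains to bound $\E U^2$, where $U$ is the sum of $\psi$ over the regular edges.

\medskip\noindent\emph{Step 4: Pairs of regular edges.}
Regular pairs have $|x-u|\asymp\rho$ and $|x-u|<\rho$. Since $h(x,\cdot)$ is Lipschitz, and $m(x,t)$ is Lipschitz in $(t/n)^{1/d}$, they satisfy
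\begin{equation}\label{small}
|\psi(x,u)|\lesssim\rho,\qquad
\Bigl|\int\psi(x,u)\,\nu_{x,t}(du)\Bigr|=|m(x,t)-\mu_l(x)|\lesssim\frac{\rho\log n}{\sqrt k}\quad(t\in I).
\end{equation}
Pairs of edges that share a vertex contribute $O(n\Delta_N)$ to $\E U^2$. By Mecke's formula, the other pairs contribute $\iint\Gamma(x,y)\,\lambda(dx)\lambda(dy)$, over interior $x,y\in A$, where
\[
\Gamma(x,y)=\int_I\int_I\iint\psi(x,u)\,\psi(y,v)\,\Pi\;\nu_{x,t}(du)\,\nu_{y,t'}(dv)\,dt\,dt'
\]
and $\Pi$ is the probability that $(x,u)$ and $(y,v)$ are both edges for the sample $Z\cup\{x,y,u,v\}$.

Let $B$ and $B'$ be the balls around $x$ and $y$ with masses $t$ and $t'$. Put $a=\lambda(B\setminus B')$, $b=\lambda(B'\setminus B)$ and $\xi=|Z\cap B\cap B'|$. Each ball must contain exactly $k-1$ points besides its center. Conditioning on $\xi$ gives
\begin{equation}\label{factor}
\Pi=\E\bigl[P_a(i-\mathbf 1_B(v))\,P_b(j-\mathbf 1_{B'}(u))\bigr],
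\end{equation}
where $i=k-1-\xi-\mathbf 1_B(y)$ and $j=k-1-\xi-\mathbf 1_{B'}(x)$ do not depend on $u$ or $v$.

Write $\tau=|x-y|/\rho$. If $\tau\ge2$, the closed balls are disjoint and $\Pi=P_t(k-1)P_{t'}(k-1)$. Then $\Gamma(x,y)=0$ by the definition of $\mu_l$. For $\tau<2$ we claim that
\begin{equation}\label{cov}
|\Gamma(x,y)|\lesssim\rho^2\min\Bigl(1,\frac{\log^4n}{k\tau^2}\Bigr).
\end{equation}
The integral of $\Pi$ over $u,v,t,t'$ is at most one by Mecke's formula, since $x$ and $y$ have at most one $k$th neighbor each. So $|\Gamma|\lesssim\rho^2$, and we may assume $k\tau\ge\sqrt k\log^2n$. Both balls lie in $\cX$, and the larger has volume $\gtrsim\rho^{d-1}|x-y|$ outside the other. Thus $\max(a,b)\gtrsim k\tau$. As $|a-b|=|t-t'|\le2\sqrt k\log n$, we get $k\tau\lesssim a,b\le2k$.

For fixed $t,t',\xi$, formula \eqref{factor} splits the integral over $(u,v)$ into a product. In the $u$ factor, replace $P_b(j-\mathbf 1_{B'}(u))$ by the constant $P_b(j)$, with error $O(1/b)$. By \eqref{pmf} and \eqref{small},
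\[
\Bigl|\int\psi(x,u)\,P_b(j-\mathbf 1_{B'}(u))\,\nu_{x,t}(du)\Bigr|
\lesssim\frac{\rho\log n}{\sqrt{kb}}+\frac\rho b\lesssim\frac{\rho\log n}{k\tau}.
\]
The $v$ factor obeys the same bound. Since $|I|^2=4k\log^2n$, this proves \eqref{cov}.

Finally let $\beta=2-\frac3{2d}$, so that $0<\beta<\min(2,d)$. We have $\min(1,z^2)\le z^\beta$ for $z\ge0$, and $\int_{\tau<2}\tau^{-\beta}\lambda(dy)\lesssim n\rho^d\asymp k$. Therefore
\[
\iint|\Gamma(x,y)|\,\lambda(dx)\lambda(dy)\lesssim n\rho^2k^{1-\beta/2}\log^4n\asymp n\,k^{-5/(4d)}\log^4n=o(n).
\]
This proves \eqref{goal2}, and hence the first assertion. The second follows from Theorem \ref{degree}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{counter}}]
In this proof $n=N+M$. Let $S=\sum_lW(l)|\cE_{K(l)}|$, and give every edge of $G_{K(l)}$ the weight $W(l)$. The total weight leaving each point is $1$. Write $1+b_z$ for the total weight entering $z$, so that $\sum_zb_z=0$.

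Condition on $Z$. Since $f_X=f_Y$, the set $X$ is a uniformly random $N$-subset of $Z$. With $\kappa=NM/(n(n-1))$, the sum $\Lambda=\sum_{z\in X}b_z$ has mean zero and variance $\kappa\sum_zb_z^2$. An edge $(x,u)$ is dichotomous with probability $2\kappa$, and given this event $\Lambda$ has mean $(\frac12-\frac{N-1}{n-2})(b_x+b_u)$. Summing over the weighted edges,
\[
\mathrm{Cov}(S,\Lambda\mid Z)=\kappa\,\frac{M-N}{n-2}\sum_zb_z^2 .
\]
As $p\ne1/2$, Cauchy--Schwarz gives $\V[S\mid Z]\gtrsim\sum_zb_z^2$. It is thus enough to make $n^{-1}\E\sum_zb_z^2$ unbounded.

Let $l$ be the largest index with $W(l)\ne0$. Take disjoint closed cubes $Q_j$, with volumes $v_j$ satisfying $\sum_jv_j<1/2$, that converge to a point outside all of them. For each $j$ put $\epsilon=v_j/j$, choose a large $N=N_j$, and let $k=K(l)$. Let $r$ be the radius of a ball of volume $k/n$. A \emph{cluster} consists of a large closed ball of volume $(1-\epsilon)k/n$ and a small one of volume $2\epsilon k/n$, with centers $5r$ apart. Place $J\asymp v_jn/k$ clusters in $Q_j$, at distance more than $7r$ from each other and from $\partial Q_j$. Let $\cX$ consist of all clusters for all $j$, their limit point, and a distant ball that brings the total volume to one. Implied constants below do not depend on $j$.

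Consider sample size $N_j$, with $j$ large. If $N_j$ was chosen large enough, Chernoff's bound and a union bound show that the following holds with probability at least $1/2$. Every large ball in $Q_j$ contains between $(1-\frac43\epsilon)k$ and $k$ sample points, and every small ball in $Q_j$ contains between $\frac53\epsilon k$ and $3\epsilon k$.

On this event each cluster in $Q_j$ has more than $k$ points, so no edge of nonzero weight leaves it. For a point in a large ball, the $k$th neighbor lies in the accompanying small ball, while the $K(l')$th neighbor, for $l'<l$, lies in the large ball. Let $H$ be the set of sample points in the small balls of $Q_j$, so that $|H|\le3\epsilon kJ$. It receives total weight $W(l)kJ(1+O(\epsilon))$ from the large balls of $Q_j$, and $O(\epsilon kJ)$ from $H$ itself. By \eqref{pack} it receives $O(k\delta_j^{-d})$ from outside $Q_j$, where $\delta_j>0$ is the distance from $Q_j$ to the other cubes and the distant ball. We may choose $N_j$ so large that $\delta_j^{-d}\le\epsilon J$. Then $|\sum_{z\in H}b_z|\gtrsim kJ$, and
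\[
\sum_zb_z^2\ \ge\ \frac1{|H|}\Bigl(\sum_{z\in H}b_z\Bigr)^2\ \gtrsim\ \frac{kJ}{\epsilon}\ \asymp\ jn .
\]
Letting $j\to\infty$ completes the proof.
\end{proof}

\end{document}
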